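\documentclass[12pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\compC}{\mathbb{C}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ga}{\mathbf{\Gamma}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\Andreief}{Andr\'{e}ief}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On the Baik--Wang identity for Hermitian random matrix models with external source: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An identity of Baik and Wang expresses the gap generating function of a Hermitian random matrix model with external source of rank $\m$ through those of rank $1$ models. It applies when the non-zero source eigenvalues are distinct and the source-free generating functions used as normalizations do not vanish. Their two proofs use Fredholm determinants and the discrete KP hierarchy, respectively. We give a short proof that uses neither. By \Andreief's formula, the terms of the identity are ratios of minors of a single matrix. The identity then asserts that two alternating multilinear forms are equal, and this is checked on a basis.
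\end{abstract}

\section{Introduction} \label{section:introduction}

This note concerns the formula by which Baik and Wang reduce a Hermitian matrix model with external source of any rank to models with source of rank $1$. They proved it twice. The proof in \cite{Baik-Wang13} starts from Baik's formula \cite{Baik09} for the Christoffel--Darboux kernel, and the proof in \cite{Baik-Wang14} starts from the theory of the discrete KP hierarchy of Adler and van Moerbeke \cite{Adler-van_Moerbeke99}. We deduce the formula directly from the joint density of the eigenvalues. The idea is to regard the exponentials $e^{a_kx}$ in that density as variables. Suitably normalized, both sides of the formula are linear in each of them. Hence they may be replaced by polynomials, and for polynomials the formula reads $0=0$ or $1=1$.

\bigskip

We use the notation of \cite{Baik-Wang14}. Fix integers $1\le \m\le d$ and real numbers $a_1,\dots,a_\m$. Let $W\ge 0$ be a measurable function on $\R$, positive on a set of positive measure, such that
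\begin{equation} \label{eq:decay}
	(1+|x|)^{2d-2}\,W(x) \quad\text{and}\quad (1+|x|)^{d-1}e^{a_kx}\,W(x), \quad k=1,\dots,\m,
\end{equation}
are integrable. This is just the decay needed to define the orthonormal polynomials $p_0,\dots,p_{d-1}$ of the measure $W(x)dx$ and the numbers
\begin{equation}
	\ga_j(a_k):=\int_\R p_j(x)e^{a_kx}W(x)\,dx, \qquad 0\le j\le d-1.
\end{equation}
The model of dimension $d$ with external source $A=\diag(a_1,\dots,a_\m,0,\dots,0)$ is the probability measure on $d\times d$ Hermitian matrices proportional to
\begin{equation} \label{eq:model}
	\det(W(M))\,e^{\Tr(AM)}\,dM.
\end{equation}
Write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $M$. Given a measurable set $E\subset\R$ and $s\in\compC$, the gap generating function and its normalized version are
\begin{align}
	\fE_d(a_1,\dots,a_\m;E;s) &:= \mathbb{E}\bigg[\prod_{l=1}^d\big(1-s\chi_E(\lambda_l)\big)\bigg], \\
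	\bar{\fE}_d(a_1,\dots,a_\m;E;s) &:= \frac{\fE_d(a_1,\dots,a_\m;E;s)}{\fE_d(E;s)},
\end{align}
where $\fE_d(E;s)$ is the same expectation for $A=0$.

The identity is the following.

\begin{thm}[Baik and Wang {\cite[Theorem 1.1]{Baik-Wang14}}] \label{thm:main}
Suppose that $a_1,\dots,a_\m$ are distinct and non-zero, and that $\fE_{d-j+1}(E;s)\ne0$ for $j=1,\dots,\m$. Then
\begin{equation} \label{eq:main}
	\bar{\fE}_d(a_1,\dots,a_\m;E;s)
	=\frac{\det\big[\ga_{d-j}(a_k)\,\bar{\fE}_{d-j+1}(a_k;E;s)\big]_{j,k=1}^\m}{\det\big[\ga_{d-j}(a_k)\big]_{j,k=1}^\m},
\end{equation}
and the denominator is not zero.
\end{thm}

The condition on $s$ says only that the terms $\bar{\fE}$ in \eqref{eq:main} are defined. It is implicit in \cite{Baik-Wang14} and explicit in \cite[Theorem 1.1]{Baik-Wang13}. The other values of $s$, and repeated or vanishing $a_k$, are treated in Remarks \ref{rmk:all_s} and \ref{rmk:confluent}. Baik and Wang used \eqref{eq:main} in \cite{Baik-Wang13} to carry their rank $1$ asymptotics for the largest eigenvalue \cite{Baik-Wang11} over to any fixed rank.

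Let us compare the proofs. In \cite[Section 8]{Baik-Wang13}, the kernel formula of \cite{Baik09} turns a ratio of Fredholm determinants into an $\m\times\m$ determinant involving a resolvent, and a further operator computation lowers the dimension in each row. Gharakhloo, Kosmakov and Miyahara \cite{GKM26} have recently obtained that kernel formula by finite-dimensional linear algebra. In \cite{Baik-Wang14}, the partition functions are expanded in Schur polynomials and shown, by means of vertex operators, to form a discrete KP $\tau$ vector. The Hirota bilinear identity then gives a Fay-like identity, and the general rank is reached by induction with the Desnanot--Jacobi identity. The proof below needs no kernel, operator, $\tau$ function or induction, and no partition function has to be evaluated. Besides the classical formulas that give the eigenvalue density, it quotes only \Andreief's formula, which \cite{Baik-Wang14} uses as well.

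The two ingredients of the proof are not new. Proposition \ref{prop:minor} is the usual first step in computing gap probabilities, as in Tracy and Widom \cite{Tracy-Widom98}. For models with external source see \cite{Zinn-Justin97, Bleher-Kuijlaars04}, and for the block triangular matrix that fixes the constant see \cite[(2.16)]{GKM26}. Proposition \ref{prop:linear} is classical in substance. It is a relative of Sylvester's identity, and its ratios of minors are those produced by Gaussian elimination \cite[Chapter II]{Gantmacher59}. Formulas of the same Jacobi--Trudi type are known for Macdonald's ninth variation of Schur functions \cite{NNSY01} and for $\tau$ functions \cite[Proposition 13]{Orlov02}. The contribution of this note is the observation that Proposition \ref{prop:minor} makes \eqref{eq:main}, term by term, a case of Proposition \ref{prop:linear}. Both are proved in full.

\section{Proof}

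Put $r:=d-\m$ and $\Delta(x):=\prod_{j<k}(x_k-x_j)$. The starting point is the standard fact that the eigenvalues of \eqref{eq:model} have the joint density
\begin{equation} \label{eq:density}
	K\det\big[p_{i-1}(\lambda_l)\big]_{i,l=1}^d\,\det\big[f_j(\lambda_l)\big]_{j,l=1}^d\,\prod_{l=1}^dW(\lambda_l)
\end{equation}
on $\R^d$, where $K$ is a constant and
\begin{equation*}
	(f_1,\dots,f_d):=(p_0,\dots,p_{r-1},e^{a_1x},\dots,e^{a_\m x}).
\end{equation*}

For completeness we recall the derivation, which also covers $\m=0$. In the coordinates $M=U\diag(\lambda)U^*$, the measure $dM$ is a constant multiple of $\Delta(\lambda)^2\,d\lambda\,dU$, where $dU$ is the Haar probability measure on $U(d)$. If $B$ is Hermitian with distinct eigenvalues $b_1,\dots,b_d$, and the $\lambda_l$ are distinct, the Harish-Chandra--Itzykson--Zuber formula \cite{Harish-Chandra57, Itzykson-Zuber80} states that
\begin{equation*}
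	\int_{U(d)}e^{\Tr(BU\diag(\lambda)U^*)}\,dU
	=\bigg(\prod_{j=0}^{d-1}j!\bigg)\frac{\det[e^{b_j\lambda_l}]_{j,l=1}^d}{\Delta(b)\Delta(\lambda)}.
\end{equation*}
The left-hand side is continuous in $B$. Take $b_j=(j-1)\epsilon$ for $j\le r$, and $b_{r+k}=a_k$. Row operations turn the first $r$ rows into $(e^{\epsilon\lambda_l}-1)^{j-1}$. Divide the determinant and $\Delta(b)$ by $\epsilon^{r(r-1)/2}$ and let $\epsilon\to0$. These rows become $\lambda_l^{j-1}$, and $\epsilon^{-r(r-1)/2}\Delta(b)$ has a non-zero limit because the $a_k$ are distinct and non-zero. Now multiply by $\Delta(\lambda)^2\prod_l W(\lambda_l)$. Replacing the powers $x^{j-1}$ by $p_{j-1}(x)$, in these rows and in $\Delta(\lambda)=\det[\lambda_l^{j-1}]$, changes only the constant and gives \eqref{eq:density}. This function is integrable by \eqref{eq:decay}.

\subsection{Expectations as minors}

Let $W_{E,s}:=(1-s\chi_E)W$. Define vectors $u_1,\dots,u_d$ and $v_1,\dots,v_\m$ in $\compC^d$ by
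\begin{equation} \label{eq:vectors}
\begin{split}
	u_j&:=\bigg(\int_\R p_{i-1}(x)\,p_{j-1}(x)\,W_{E,s}(x)\,dx\bigg)_{i=1}^d, \\
	v_k&:=\bigg(\int_\R p_{i-1}(x)\,e^{a_kx}\,W_{E,s}(x)\,dx\bigg)_{i=1}^d.
\end{split}
\end{equation}
For $n\le d$ and any $w_1,\dots,w_n\in\compC^d$, let $D(w_1,\dots,w_n)$ be the $n\times n$ determinant whose columns consist of the first $n$ coordinates of these vectors.

\begin{prop} \label{prop:minor}
Let $0\le\m\le d$, and let $a_1,\dots,a_\m$ be distinct and non-zero. Then
\begin{equation} \label{eq:minor}
	\fE_d(a_1,\dots,a_\m;E;s)=\frac{D(u_1,\dots,u_r,v_1,\dots,v_\m)}{\det\big[\ga_{r+j-1}(a_k)\big]_{j,k=1}^\m}.
\end{equation}
The denominator, which is $1$ when $\m=0$, is not zero.
\end{prop}

\begin{proof}
\Andreief's formula \cite{Andreief86} states that
\begin{equation*}
	\int_{\R^d}\det[g_i(\lambda_l)]\det[f_j(\lambda_l)]\,d\lambda
	=d!\,\det\bigg[\int_\R g_i(x)f_j(x)\,dx\bigg]_{i,j=1}^d
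\end{equation*}
whenever the products $g_if_j$ are integrable. With $g_i=p_{i-1}W_{E,s}$ and the density \eqref{eq:density}, it gives
\begin{equation*}
	\fE_d(a_1,\dots,a_\m;E;s)=d!\,K\,D(u_1,\dots,u_r,v_1,\dots,v_\m).
\end{equation*}
The constant $K$ does not depend on $s$. At $s=0$ the $u_j$ are the standard basis vectors and $v_k=(\ga_{i-1}(a_k))_{i=1}^d$, so the last equation becomes $1=d!\,K\det[\ga_{r+j-1}(a_k)]_{j,k=1}^\m$.
\end{proof}

\subsection{An identity between minors}

In the next statement the vectors are arbitrary.

\begin{prop} \label{prop:linear}
Let $d=r+\m$ with $r\ge0$ and $\m\ge1$. Suppose that $u_1,\dots,u_d\in\compC^d$ satisfy $D(u_1,\dots,u_n)\ne0$ for $r<n\le d$. Then for all $v_1,\dots,v_\m\in\compC^d$,
\begin{equation} \label{eq:linear}
	\frac{D(u_1,\dots,u_r,v_1,\dots,v_\m)}{D(u_1,\dots,u_d)}
	=\det\bigg[\frac{D(u_1,\dots,u_{r+j-1},v_k)}{D(u_1,\dots,u_{r+j})}\bigg]_{j,k=1}^\m.
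\end{equation}
\end{prop}

\begin{proof}
Both sides are multilinear and alternating in $v_1,\dots,v_\m$, and $u_1,\dots,u_d$ is a basis of $\compC^d$. So we may assume that $v_k=u_{n_k}$ with $n_1<\dots<n_\m$. If $n_1\le r$, both sides are $0$: the numerator on the left has a repeated column, and the matrix on the right has zero first column. Otherwise $v_k=u_{r+k}$ for every $k$. Then both sides are $1$, since the $(j,k)$ entry on the right is $0$ for $j>k$ and $1$ for $j=k$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the vectors \eqref{eq:vectors}. The integrals defining their coordinates do not involve $d$. Hence Proposition \ref{prop:minor} in dimension $n\le d$, with rank $0$ and with rank $1$, gives
\begin{align*}
	D(u_1,\dots,u_n)&=\fE_n(E;s), \\
	D(u_1,\dots,u_{n-1},v_k)&=\ga_{n-1}(a_k)\,\fE_n(a_k;E;s).
\end{align*}
By the first equation, the assumption on $s$ is exactly the hypothesis of Proposition \ref{prop:linear}. Substituting these two equations and \eqref{eq:minor} into \eqref{eq:linear}, we get
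\begin{multline*}
	\det\big[\ga_{r+j-1}(a_k)\big]_{j,k=1}^\m\;\bar{\fE}_d(a_1,\dots,a_\m;E;s) \\
	=\det\big[\ga_{r+j-1}(a_k)\,\bar{\fE}_{r+j}(a_k;E;s)\big]_{j,k=1}^\m.
\end{multline*}
The determinant on the left is non-zero by Proposition \ref{prop:minor}. Reversing the order of the rows in both determinants gives \eqref{eq:main}.
\end{proof}

\begin{rmk} \label{rmk:all_s}
Each $\fE_n(E;s)$ is a polynomial in $s$ with value $1$ at $s=0$, so the theorem excludes only finitely many $s$. Clearing denominators in \eqref{eq:main} gives
\begin{multline*}
	\fE_d(a_1,\dots,a_\m;E;s)\prod_{j=2}^\m\fE_{d-j+1}(E;s) \\
	=\frac{\det\big[\ga_{d-j}(a_k)\,\fE_{d-j+1}(a_k;E;s)\big]_{j,k=1}^\m}{\det\big[\ga_{d-j}(a_k)\big]_{j,k=1}^\m}.
\end{multline*}
Both sides are polynomials in $s$, so this form holds for every $s\in\compC$.
\end{rmk}

\begin{rmk} \label{rmk:confluent}
Since $\Tr(AM)=\sum_k a_kM_{kk}$, the left-hand side of \eqref{eq:main} is a ratio of Laplace transforms in $(a_1,\dots,a_\m)$. It is therefore analytic on any open set of parameters where the functions \eqref{eq:decay} are integrable. At a point of such a set where some $a_k$ coincide or vanish, it equals the limit of the right-hand side. This is the extension by l'H\^{o}pital's rule noted in \cite{Baik-Wang14}.
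\end{rmk}

\end{document}
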